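# A Short Proof of Posterior Consistency under Uniform Stochastic Ordering and Unimodality

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider independent observations with survival function $(1-F_0)(1-G)$. The distribution $F_0$ is known, has a density and has unbounded support. The distribution $G$ is unknown and has a non-increasing density on $(0,\infty)$, and its Khinchine measure is given a Dirichlet prior. Weak consistency of the posterior is known under a regularity condition on $F_0$, full support of the prior, a tail bound on the true Khinchine measure and boundedness of the sampling density. We give a short proof that uses one step of the stick-breaking construction and no Kullback–Leibler estimates. It replaces the four conditions by one, which is also necessary: the support of the Dirichlet parameter must contain that of the true Khinchine measure. Under the four original conditions we also recover the Kullback–Leibler support property by a separate short argument. An example shows that consistency can hold without this property.

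## 1 Introduction

Suppose that we observe the minimum of two independent lifetimes, one with a known distribution $F_0$ and the other with an unknown distribution $G$. The law of the minimum is uniformly stochastically smaller than $F_0$. If $G$ has a non-increasing density, it is a scale mixture of uniform distributions, and the mixing measure is called its Khinchine measure. Following Lo (1984), one can put a Dirichlet prior on this measure.

The main theorem of the source paper, which we cite as [S], says that the resulting posterior is consistent under four assumptions, (A1)–(A4) ([S], Theorem 3.3). The proof there shows that the true density is in the Kullback–Leibler support of the prior and then applies the theorem of Schwartz (1965). It uses six lemmas, a decomposition of the Dirichlet process at a truncation point, and the almost sure tail bounds of Doss and Sellke (1982).

Later work on scale mixtures of uniforms also proceeds by bounding the prior mass near the truth from below. Wu and Ghosal (2008, Theorem 17) treat the Kullback–Leibler property for continuous decreasing densities satisfying an integrability condition. Khazaei, Rousseau and Balabdaoui (2011) and Salomond (2014) use truncated versions of that property. On the half-line, Salomond obtains rates under a tail condition.

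The proof given here needs no such bound. If a mixing measure is wrong, moving a little of its mass to a suitable new atom multiplies its likelihood by an exponentially large factor. But adding a random atom with a random Beta weight leaves the Dirichlet prior unchanged, so it leaves the marginal likelihood unchanged. Measures near a wrong one can therefore account for only an exponentially small fraction of the marginal likelihood. Compactness finishes the proof.

The closest earlier argument is that of Pfanzagl (1988) for maximum likelihood in mixture models; see also Chen (2017, Section 2.3). Pfanzagl improves a wrong mixing measure by moving it towards the true one. The compactification and finite covering go back to Wald (1949) and Kiefer and Wolfowitz (1956). Perturbation by a single atom is the basis of the gradient criterion of Lindsay (1983). Shifting the parameter inside a marginal likelihood is familiar from Bernstein–von Mises theory, for example in Castillo (2012). Our contribution is to combine these ideas with the distributional identity of Sethuraman (1994), which takes over the role played by maximality of the likelihood. We have not seen this combination elsewhere.

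The second section lists the standard facts we need. The third proves the consistency theorem, in a form stronger than that of [S]. The fourth is not needed for consistency. It gives a short proof of the Kullback–Leibler support theorem of [S], and an example that Schwartz's theorem does not cover.

## 2 Pre-requisites

### 2.1 The Dirichlet Prior

Let $\alpha=M\alpha_0$, where $0<M<\infty$ and $\alpha_0$ is a probability measure on $(0,\infty)$. We write $D_\alpha$ for the Dirichlet process prior with parameter $\alpha$ (Ferguson, 1973). If $P\sim D_\alpha$, then $P(A)$ has the Beta$(\alpha(A),\alpha(A^c))$ law. In particular, $P(A)>0$ almost surely if $\alpha(A)>0$, and $P(A)=0$ almost surely otherwise.

**Proposition 2.1 (Sethuraman).** *Let $P\sim D_\alpha$, $\xi\sim\alpha_0$ and $B\sim\mathrm{Beta}(1,M)$ be independent. Then $(1-B)P+B\delta_\xi$ has law $D_\alpha$.*

This is the stick-breaking series of Sethuraman (1994) with its first term separated from the rest. We write $\beta$ for the law of $B$. It has a positive density on $(0,1)$.

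The next two facts are used only in Section 4.

**Fact 2.1.** *If $R\sim D_{\alpha/2}$, $S\sim D_{\alpha/2}$ and $W\sim\mathrm{Beta}(M/2,M/2)$ are independent, then $(1-W)R+WS$ has law $D_\alpha$.*

PROOF. On a finite partition, represent $R$ and $S$ as normalized vectors of independent Gamma variables. The normalized vectors are independent of the two totals, so $W$ can be taken to be the second total divided by the sum of the totals. Now add the two Gamma vectors and normalize. □

**Fact 2.2.** *If $\alpha$ has support $(0,\infty)$, then $D_\alpha$ gives positive mass to every weak neighborhood of every probability measure on $(0,\infty)$.*

See Ghosh and Ramamoorthi (2003, Theorem 3.2.4).

### 2.2 Consistency of the Posterior

Let $\mathcal P$ be the set of probability measures on $[0,\infty]$ with the weak topology. It is a compact metrizable space. The probability measures on $(0,\infty)$ form a subspace, on which the induced topology is the usual weak topology. We regard the prior and the posteriors $\pi_n$ as measures on $\mathcal P$.

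The posterior is *consistent at $Q$* if, almost surely when $Q$ is the true parameter, $\pi_n(V)\to1$ for every neighborhood $V$ of $Q$. Since $Q$ has a countable neighborhood base, it is enough to treat one $V$ at a time.

## 3 The Restricted Bayesian Estimator

### 3.1 The Model

A bar denotes a survival function, so that $\bar P(x)=P((x,\infty])$. Throughout the paper the model is the following.

- $F_0$ is a known distribution on $(0,\infty)$ with a finite-valued density $f_0$, and $\bar F_0(x)>0$ for all $x<\infty$.
- The Khinchine measure $P$ has prior $D_\alpha$. The corresponding distribution $U_P$ is given by
$$\bar U_P(x)=\int_{(x,\infty]}(1-x/\eta)\,P(d\eta),\qquad 0<x<\infty .$$
- The true Khinchine measure $Q$ is a probability measure on $(0,\infty)$. The observations $Z,Z_1,Z_2,\dots$ are independent with survival function $\bar F_0\bar U_Q$, and $E$ denotes expectation with respect to them.

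For $0<x<\infty$, $\eta\in[0,\infty]$ and $P\in\mathcal P$, put
$$
h_\eta(x)=\begin{cases}\left(1-\dfrac x\eta\right)f_0(x)+\dfrac{\bar F_0(x)}{\eta},&\eta>x,\\[2mm] 0,&\eta\le x,\end{cases}
\qquad\quad h_P(x)=\int h_\eta(x)\,P(d\eta), \tag{1}
$$
where $1/\infty=0$. Since the kernel is jointly Borel, so is $(P,x)\mapsto h_P(x)$.

**Lemma 3.1.**

*(a) The function $h_Q$ is the density of $Z$. For every $P\in\mathcal P$ we have $\int h_P\le1$, and $h_P=h_Q$ a.e. only if $P=Q$.*

*(b) For fixed $x$, the map $P\mapsto h_P(x)$ is bounded and lower semicontinuous on $\mathcal P$. It is continuous at every $P$ with $P\{x\}=0$.*

PROOF. (a) On $(0,\eta)$, the function $-h_\eta$ is a.e. the derivative of the absolutely continuous function $\bar F_0(x)(1-x/\eta)$, which tends to zero as $x\uparrow\eta$. By Fubini's theorem,
$$\int_x^\infty h_P(t)\,dt=\bar F_0(x)\bar U_P(x).$$
This gives the first two claims. Since $\bar F_0>0$, it also shows that $h_P$ determines $\bar U_P$. The right derivative of $\bar U_P$ at $x$ is $-\int_{(x,\infty]}\eta^{-1}P(d\eta)$, so $\bar P(x)=\bar U_P(x)-x\bar U_P'(x+)$. Hence $\bar U_P$ determines $P$.

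(b) The function $\eta\mapsto h_\eta(x)$ is bounded and lower semicontinuous on $[0,\infty]$, and its only discontinuity is at $\eta=x$. Apply the portmanteau theorem. □

### 3.2 The Posterior and the Estimator

We need one assumption. Supports are taken in $(0,\infty)$.

**Assumption**

**(A0)** The support of $Q$ is contained in the support of $\alpha$.

Define
$$L_n(P)=\prod_{i=1}^n h_P(Z_i),\qquad m_n=\int L_n\,dD_\alpha,\qquad \pi_n(A)=\frac1{m_n}\int_A L_n\,dD_\alpha .$$

Under (A0) the posterior $\pi_n$ is almost surely well defined. Indeed, $m_n<\infty$ by Lemma 3.1(b). Almost surely $\bar Q(Z_i)>0$ for all $i$, and then $\bar\alpha_0(Z_i)>0$ by (A0). For $D_\alpha$-almost every $P$ we therefore have $\bar P(Z_i)>0$, and so $h_P(Z_i)>0$. Thus $m_n>0$.

The Bayes estimators of the Khinchine measure and of $G=U_Q$ are the posterior means
$$\hat P_n=\int P\,\pi_n(dP),\qquad \hat G_n(x)=\int U_P(x)\,\pi_n(dP).$$

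### 3.3 Consistency

The following lemma finds the atoms that improve on a wrong measure.

**Lemma 3.2.** *Assume (A0), and let $P_*\in\mathcal P$ differ from $Q$. There exist an open neighborhood $N$ of $P_*$, an interval $I$ with $\alpha_0(I)>0$, and a bounded Borel function $g\ge0$ such that*
$$Eg(Z)>1\qquad\text{and}\qquad h_\eta\ge g\,h_P\quad\text{for all }\eta\in I,\ P\in N. \tag{2}$$

PROOF. Let $T=h_{P_*}(Z)/h_Q(Z)$. By Lemma 3.1(a), $ET\le1$. Moreover $T$ is not almost surely $1$. If it were, $h_{P_*}$ would equal $h_Q$ a.e. on $\{h_Q>0\}$, hence a.e. on $(0,\infty)$ because $\int h_{P_*}\le1$, and this would give $P_*=Q$.

For $t\ge0$ we have $1/t\ge2-t$, with equality only at $t=1$ (here $1/0=\infty$). Hence $E(1/T)>1$. By monotone convergence and Fubini's theorem, there is an $\epsilon>0$ with
$$1<E\,\frac{h_Q(Z)}{\epsilon+h_{P_*}(Z)}=\int E\,\frac{h_\eta(Z)}{\epsilon+h_{P_*}(Z)}\;Q(d\eta).$$
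So the inner expectation exceeds $1$ at some point $\eta_*$ of the support of $Q$.

Let $N_k\subset\mathcal P$ and $I_k\subset(0,\infty)$ be the open balls of radius $1/k$ about $P_*$ and $\eta_*$. By (A0), $\alpha_0(I_k)>0$. Put
$$g_k(x)=\min\left\{k,\ \frac{\inf_{\eta\in I_k}h_\eta(x)}{\epsilon+\sup_{P\in N_k}h_P(x)}\right\}.$$
Since $h_\eta(x)$ is left continuous in $\eta$ and $h_P(x)$ is lower semicontinuous in $P$, both extrema can be taken over fixed countable dense sets. Thus $g_k$ is Borel. By construction, $h_\eta\ge g_kh_P$ for $\eta\in I_k$ and $P\in N_k$.

By (1) and Lemma 3.1(b), $g_k(x)\to h_{\eta_*}(x)/(\epsilon+h_{P_*}(x))$ unless $x$ equals $\eta_*$ or is an atom of $P_*$. These exceptions are countable, so Fatou's lemma gives $Eg_k(Z)>1$ for some $k$. Take $N=N_k$, $I=I_k$ and $g=g_k$. □

**Theorem 3.1.** *In the model of Section 3.1, assume (A0). Then the posterior is consistent at $Q$. More precisely, for each open neighborhood $V$ of $Q$ there is a $c>0$ such that, almost surely, $\pi_n(V^c)\le e^{-cn}$ for all large $n$.*

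PROOF. The compact set $V^c$ is covered by finitely many of the neighborhoods given by Lemma 3.2. It is therefore enough to prove exponential decay of $\pi_n(N)$ for one such $N$, with its $I$ and $g$.

Since $g$ is bounded, the function $v\mapsto E\log(1-v+vg(Z))$ has derivative $Eg(Z)-1>0$ at zero. Choose $w\in(0,1)$ with
$$\gamma:=E\log(1-w+wg(Z))>0,$$
and let $J=[w/2,w]$. By concavity in $v$ and the strong law of large numbers, almost surely for all large $n$,
$$\sum_{i=1}^n\log(1-v+vg(Z_i))\ \ge\ \frac vw\sum_{i=1}^n\log(1-w+wg(Z_i))\ \ge\ \frac{n\gamma}4\qquad\text{for all }v\in J.$$
For such $n$ and all $(P,\eta,v)\in N\times I\times J$, (2) gives
$$L_n\big((1-v)P+v\delta_\eta\big)=\prod_{i=1}^n\big[(1-v)h_P(Z_i)+vh_\eta(Z_i)\big]\ \ge\ e^{n\gamma/4}L_n(P).$$
Now apply Proposition 2.1 with the data held fixed, and keep only the part of the integral over $N\times I\times J$:
$$
m_n=\iiint L_n\big((1-v)P+v\delta_\eta\big)\,D_\alpha(dP)\,\alpha_0(d\eta)\,\beta(dv)
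\ \ge\ e^{n\gamma/4}\,\alpha_0(I)\,\beta(J)\int_N L_n\,dD_\alpha .
$$
Dividing by $m_n$, we obtain
$$\pi_n(N)\le \frac{e^{-n\gamma/4}}{\alpha_0(I)\,\beta(J)}. \qquad\square$$

**Corollary 3.1.** *Under (A0), almost surely, $\hat P_n\to Q$ weakly and $\sup_x|\hat G_n(x)-U_Q(x)|\to0$.*

PROOF. By Theorem 3.1, almost surely $\pi_n$ converges weakly to the point mass at $Q$. For continuous $\phi$ on $[0,\infty]$, the map $P\mapsto\int\phi\,dP$ is bounded and continuous, so $\int\phi\,d\hat P_n\to\int\phi\,dQ$. Taking $\phi(\eta)=\min(1,x/\eta)$ gives $\hat G_n(x)\to U_Q(x)$ for every $x>0$. Pointwise convergence of distribution functions to a continuous distribution function is uniform. □

**Remark 3.1.** Theorem 3.1 and Corollary 3.1 contain Theorem 3.3 and Corollary 3.1 of [S]. There, (A1) gives $F_0$ a positive density, (A2) gives $\alpha$ full support and hence implies (A0), and (A3) includes $Q\{0\}=0$. No other part of (A1)–(A4) has been used.

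**Remark 3.2.** Assumption (A0) is necessary. If it fails, some open set $O\subset(0,\infty)$ has $Q(O)>0=\alpha(O)$. Then $\{P:P(O)>0\}$ is an open neighborhood of $Q$ with prior mass zero. Its posterior mass is zero whenever the posterior is defined.

## 4 The Kullback–Leibler Support

### 4.1 The Support Theorem

Write
$$\kappa(P)=\int h_Q\log(h_Q/h_P).$$
Theorem 3.2 of [S], the intermediate step there, says that $\kappa$ takes arbitrarily small values with positive prior probability. We have not needed it, but it has uses of its own, so we give a short proof. We record the parts of the assumptions of [S] that this proof uses.

**Assumptions**

**(A1)** The density $f_0$ is positive and continuous, and for some $K>0$ the function $x\bar F_0(x)$ is non-increasing on $(K,\infty)$.

**(A2)** The support of $\alpha$ is $(0,\infty)$.

**(A3)** For $x>K$,
$$\bar Q(x)\le\frac{\bar F_0(x)}{xf_0(x)}\exp\left[-\frac{2\log|\log\bar\alpha_0(x)|}{\bar\alpha_0(x)}\right].$$

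**(A4)** The density $h_Q$ is bounded.

**Lemma 4.1.** *Under (A1)–(A4), $\int h_Q\log^+(h_Q/h_S)<\infty$ for $D_{\alpha/2}$-almost every $S$.*

PROOF. For $x>K$, (A1) gives $\bar F_0(x)/x\le f_0(x)$. By (1), $h_\eta(x)$ is a convex combination of these two numbers when $\eta>x$. Hence
$$h_Q(x)\le\bar Q(x)f_0(x),\qquad h_S(x)\ge\bar S(x)\bar F_0(x)/x .$$
Choose $a>K$ such that $2\log|\log\bar\alpha_0(x)|\ge1$ for $x>a$. For such $x$ the exponential in (A3) is at most $e^{-1/\bar\alpha_0(x)}\le\bar\alpha_0(x)$, so $h_Q(x)\le\bar\alpha_0(x)\bar F_0(x)/x$. Therefore
$$h_Q\le\bar\alpha_0f_0\qquad\text{and}\qquad h_Q/h_S\le1/\bar S\qquad\text{on }(a,\infty). \tag{3}$$

Put $b=M/2$ and $p=\bar\alpha_0(x)$. Then $\bar S(x)$ has the Beta$(bp,b(1-p))$ law. In terms of the digamma function $\psi$, which is increasing, the mean of $-\log\bar S(x)$ is
$$\psi(b)-\psi(bp)=\psi(b)-\psi(1+bp)+\frac1{bp}\le\frac Cp,\qquad C=|\psi(b)-\psi(1)|+\frac1b .$$
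By (3) and Fubini's theorem, $\int_a^\infty h_Q\log^+(h_Q/h_S)$ has mean at most $C$. It is therefore almost surely finite.

On $(0,a]$, $h_Q$ is bounded, and $h_S\ge\bar F_0(a)\int_{(a,\infty)}\eta^{-1}S(d\eta)$. This lower bound is almost surely positive by (A2). □

**Theorem 4.1.** *Under (A1)–(A4), $D_\alpha\{P:\kappa(P)<\epsilon\}>0$ for every $\epsilon>0$.*

PROOF. Fix $S$ satisfying the conclusion of Lemma 4.1, and fix $w\in(0,1-e^{-\epsilon})$. Let $R_k\to Q$ in $\mathcal P$ and put $P_k=(1-w)R_k+wS$. By Lemma 3.1(b), $h_{R_k}\to h_Q$ a.e. Also
$$\log(h_Q/h_{P_k})\le\log^+(h_Q/h_S)-\log w,$$
and the right side is integrable against $h_Q$. The reverse Fatou lemma gives
$$\limsup_k\kappa(P_k)\le\int h_Q\log\frac{h_Q}{(1-w)h_Q+wh_S}\le-\log(1-w)<\epsilon .$$
Hence $\kappa((1-w)R+wS)<\epsilon$ for all $R$ in some neighborhood of $Q$. By Fact 2.2 this neighborhood has positive $D_{\alpha/2}$ mass. The pairs $(S,w)$ just considered have positive probability in the representation of Fact 2.1, so Fubini's theorem completes the proof. □

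### 4.2 An Example

As in the numerical example of [S], let $F_0$ be the unit exponential distribution and let $\alpha_0$ have density $\eta e^{-\eta}$. Let $G$ have the density
$$u(x)=\frac{2}{x\log^2x}\quad\text{for }0<x<e^{-2},\qquad u(x)=0\quad\text{otherwise}.$$
This density is non-increasing on $(0,\infty)$, so $G=U_Q$ for a probability measure $Q$ on $(0,e^{-2}]$. Theorem 3.1 shows that the posterior is consistent at $Q$.

By (1), $h_P\le1+\int\eta^{-1}P(d\eta)$, and this bound has prior mean $2$. So $h_P$ is bounded for $D_\alpha$-almost every $P$. On the other hand, $h_Q$ vanishes outside $(0,e^{-2})$, is at least $u/2$ a.e. on that interval, and $\int u\log u=\infty$. Hence $\kappa(P)=\infty$ for $D_\alpha$-almost every $P$, and the hypothesis of Schwartz's theorem fails.

Here (A1)–(A3) hold with $K=1$, so (A4) cannot simply be dropped from Theorem 4.1. The statement of Theorem 3.2 in [S] names only (A3), but its proof also uses (A4), through Lemmas 3.5 and 3.6 of that paper.

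## 5 Concluding Remarks

When $F_0$ has a density and unbounded support, the posterior is consistent at $Q$ exactly when the support of $\alpha$ contains that of $Q$. For consistency, then, there is no need to match the tail of $\alpha$ to the tail of the truth. The reason is that the proof compares the likelihood of $P$ with that of a perturbation of $P$. Each factor in this comparison is at least $1-v$, however extreme the observation.

The method has two limitations. It treats fixed neighborhoods and gives no contraction rate. It also depends on Proposition 2.1, so it does not cover a mixture of $D_\alpha$ with an arbitrary second prior. As [S] observes, the Kullback–Leibler property does survive such mixing when $D_\alpha$ has positive weight, and under (A1)–(A4) Theorem 4.1 supplies that property.

## References

[S] The source paper, on Bayesian estimation of $G$ from a sample with survival function $(1-F_0)(1-G)$ using a Dirichlet prior on the Khinchine measure. Its results are cited by their original numbers.

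Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152**, 53–99.

Chen, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32**, 47–63. arXiv:1607.01251.

Doss, H. and Sellke, T. (1982). The tails of probabilities chosen from a Dirichlet prior. *Ann. Statist.* **10**, 1302–1305.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

Ghosh, J. K. and Ramamoorthi, R. V. (2003). *Bayesian Nonparametrics*. Springer, New York.

Khazaei, S., Rousseau, J. and Balabdaoui, F. (2011). Nonparametric Bayesian estimation of densities under monotonicity constraint. Preprint.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887–906.

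Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11**, 86–94.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12**, 351–357.

Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19**, 137–158.

Salomond, J.-B. (2014). Concentration rate and consistency of the posterior under monotonicity constraints. arXiv:1301.1898; journal version in *Electron. J. Stat.* **8**.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639–650.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20**, 595–601.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* **2**, 298–331.
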